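# Learning Independent Tier-based Processes from Restricted Inputs: Polynomial or Nearly Factorial Data

Claude

*Autonomous unpublished manuscript*

## Abstract

In a strongly target-specified multi-tiered function with window 2, each input symbol is rewritten according to the most recent output symbol on a tier of its own. The tiers are known to be learnable when the function is total, but real inputs obey phonotactic restrictions. We determine how far totality can be relaxed when data are measured against the size of the tier grammar. Suppose that the inputs match a fixed, known regular template over segment classes, in which every string can be extended. We define a decidable property of templates, *finite rigidity*. If it holds, the tiers and the function are learnable in polynomial time and data. If it fails, as it does for CV syllables, every learner needs an example of length $(n-O(\log n))!$ for some function with $n$ output symbols and a polynomial-size grammar. Inputs of length $O(n!)$ always suffice. The same lower bound on identifying the function holds when the only restriction is a ban on one geminate. It also holds for total functions with window 3, or with two nested tiers per input symbol.

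**Keywords:** long-distance phonology; subregular functions; tiers; partial functions; characteristic samples

## 1. Introduction

Many long-distance patterns in phonology become local once irrelevant segments are ignored. Heinz et al. (2011) formalized this idea in the Tier-based Strictly Local languages. Combining it with the Output Strictly Local functions of Chandlee et al. (2015) gives models of long-distance processes over one tier (Burness and McMullin, 2019) or several (Burness and McMullin, 2020; Burness, 2022). Burness and McMullin (2021a) singled out the *strongly target-specified* functions, in which each input symbol consults just one tier. They proved that the tiers of such a function can be identified in polynomial time and data, provided that the window has size 2 and the function is total.

Two features of that theorem invite improvement. First, its data bound is polynomial in the size of the canonical transducer. A language with $t$ independent two-way harmonies has a short description by tiers, but its transducer has at least $2^t$ states. Second, totality lets the sample contain any string whatsoever, whereas actual inputs respect syllable structure and other restrictions.

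This paper asks on which input domains the data can be polynomial in the description by tiers. We answer the question for all domains given by a fixed, known regular template over segment classes in which every string can be extended. Call a set of positions in a string *rigid* if deleting any nonempty subset of them violates the template. If rigid sets have bounded size, polynomial time and data suffice. Otherwise, in the worst case, every learner needs a single example of nearly factorial length, however much computation it is allowed. Ordinary syllable templates fall on the hard side.

The construction also bears on the closing question of Burness and McMullin (2021a), namely whether learning remains efficient when a symbol may consult more than one tier. With data measured against grammar size, it does not, even for the two nested tiers in their Samala example. Our lower bounds are unconditional. They do not conflict with bounds stated in terms of transducer size.

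Section 2 fixes notation, and Section 3 defines the functions and the learning criterion. Section 4 introduces rigidity. Section 5 reviews the earlier results that we use. Sections 6 and 7 prove the upper and lower bounds. Section 8 treats nested tiers, window 3 and a single banned geminate. Section 9 concludes.

## 2. Preliminaries

The input alphabet is $\Sigma$ and the output alphabet is $\Delta$, with $m=|\Sigma|$ and $n=|\Delta|$. The empty string is $\lambda$, and $\ltimes\notin\Sigma$ marks the end of a word. We write $\mathtt{lcp}$ for the longest common prefix, $\mathtt{prefixes}(D)$ for the set of prefixes of strings in $D$, and $u^{-1}w$ for $w$ with its prefix $u$ removed. A *tier* is a set $T\subseteq\Delta$. For $o\in\Delta^*$, $\mathtt{last}_T(o)$ is the last symbol of $o$ that belongs to $T$, or $\lambda$ if there is none.

Phonotactic restrictions usually refer to classes of segments, such as consonants and vowels. We hold the restriction fixed and let the inventory vary.

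**Definition 1 (Template).** A *template* is a nonempty regular language $L$ over a finite alphabet $\Gamma$ of classes, in which every string is a proper prefix of another. An *inventory* is an alphabet $\Sigma$ with a surjection $\pi:\Sigma\to\Gamma$, extended to strings symbol by symbol. Together they determine the *domain* $D=\pi^{-1}(L)$.

The extension condition ensures that no string is known to be finished before $\ltimes$ is read. We fix a deterministic automaton for $L$, with $d$ states, and run it on $\Sigma^*$ through $\pi$. Any member of $\mathtt{prefixes}(D)$ can be completed to a member of $D$ with fewer than $d$ symbols.

We say that $\sigma\in\Sigma$ *may follow* $w$ if $w\sigma\in\mathtt{prefixes}(D)$, and that $\ltimes$ *may follow* $w$ if $w\in D$. The next definition relativizes those of Chandlee et al. (2015) and Burness and McMullin (2021a) to $D$.

**Definition 2 (Prefix function and contribution).** For $f:D\to\Delta^*$ and $w\in\mathtt{prefixes}(D)$, let
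$$f^p(w)=\mathtt{lcp}\{f(wz)\mid wz\in D\}.$$
When $\sigma$ or $\ltimes$, respectively, may follow $w$, let
$$\mathtt{cont}_f(\sigma,w)=f^p(w)^{-1}f^p(w\sigma),\qquad \mathtt{cont}_f(\ltimes,w)=f^p(w)^{-1}f(w).$$

## 3. Multi-tiered Functions on Restricted Domains

In the analysis of Kikongo by Burness and McMullin (2021a), a suffix vowel consults the vowel tier while a suffix /d/ consults the nasal tier. Their definition of such independent processes carries over directly to a restricted domain.

**Definition 3 (Strong target specification).** Let $x\in\Sigma\cup\{\ltimes\}$. A tier $T$ is an *$x$-tier* of $f:D\to\Delta^*$ if, whenever $x$ may follow both $w_1$ and $w_2$,
$$\mathtt{last}_T(f^p(w_1))=\mathtt{last}_T(f^p(w_2))\ \Longrightarrow\ \mathtt{cont}_f(x,w_1)=\mathtt{cont}_f(x,w_2).$$
The class $\mathcal F(L)$ consists of the functions, over all inventories and output alphabets, that have an $x$-tier for every $x$.

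For $L=\Gamma^*$ these are exactly the total strongly target-specified Output Multi-Tiered Strictly 2-Local (OMTSL$_2$) functions.

**Definition 4 (Grammar).** A *grammar* $G$ consists of an initial string $\iota\in\Delta^*$ and, for each $x\in\Sigma\cup\{\ltimes\}$, a tier $T_x$ and a table $g_x:T_x\cup\{\lambda\}\to\Delta^*$. The output begins as $\iota$. When the output so far is $o$, the symbol $x$ *reads* $a=\mathtt{last}_{T_x}(o)$ and *writes* $g_x(a)$ at the end of $o$. Let $G^p(w)$ be the output after $w$, and $G(w)$ the output after $w\ltimes$. The grammar *represents* $f$ if $G=f$ on $D$ and $G^p=f^p$ on $\mathtt{prefixes}(D)$.

A function belongs to $\mathcal F(L)$ exactly when some grammar represents it. The size of a grammar is
$$m+n+|\iota|+\sum_{x,a}(1+|g_x(a)|),$$
and $\|f\|$ denotes the least size of a grammar representing $f$.

Our criterion is that of de la Higuera (1997), with grammars as representations. A *sample* of $f$ is a finite set of pairs $(w,f(w))$ with $w\in D$, and its size is its total length. A learner for $L$ receives $\Sigma$, $\pi$, $\Delta$ and a sample. A sample is *characteristic* for $f$ if the learner answers correctly on every sample of $f$ that contains it.

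There are two tasks. To *identify the function* is to return any hypothesis that agrees with $f$ on $D$. To *identify tiers* is to return some $x$-tier for each $x$. A learner uses *polynomial data* if every $f\in\mathcal F(L)$ has a characteristic sample of size polynomial in $\|f\|$. Throughout, constants and degrees of polynomials may depend on $L$.

## 4. Rigidity

**Definition 5 (Rigidity).** A set $X$ of positions in a string $w\in L$ is *rigid* if deleting any nonempty subset of $X$ from $w$ gives a string outside $L$. The *rigidity* $\rho(L)$ is the supremum of the sizes of rigid sets.

In $(CV)^*$, for example, the consonants of any string form a rigid set, so the rigidity is infinite. The next lemma shows that infinite rigidity always arises from such a repeating pattern.

**Lemma 6 (Rigid loops).** *It is decidable whether a regular language $L$ has finite rigidity. If it does not, there are $\gamma\in\Gamma$ and nonempty $u,y,v\in\Gamma^*$ such that, for all $N\ge0$ and $\varepsilon_1,\dots,\varepsilon_N\in\{0,1\}$,*
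$$u\,\gamma^{\varepsilon_1}y\cdots\gamma^{\varepsilon_N}y\,v\in L\iff \varepsilon_1=\dots=\varepsilon_N=1.\tag{1}$$

**Proof** Consider strings in which some positions are marked. A nondeterministic automaton can guess a nonempty set of marked positions, skip them, and check that the remainder is in $L$. By complementation and intersection, we can therefore construct a trim automaton for the strings of $L$ whose marked positions form a rigid set. The rigidity is infinite exactly when this automaton has a cycle containing a marked letter. This is decidable.

Given such a cycle, start it at the marked letter $\gamma$ and let $y$ be the rest of its label. Let $u$ and $v$ label paths from the initial state to the start of the cycle and from there to a final state. Dropping the marks gives (1). We have $y\ne\lambda$, since otherwise (1) would give both $uv\in L$ and $uv\notin L$. Replacing $u$ by $u\gamma y$ and $v$ by $\gamma yv$ makes them nonempty and preserves (1). ■

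**Proposition 7 (Examples).**

1. *A finite union of languages $\Gamma_0^*\gamma_1\Gamma_1^*\cdots\gamma_t\Gamma_t^*$, with each $\Gamma_i\subseteq\Gamma$, has finite rigidity. A language closed under subsequences has rigidity 0.*
2. *A language recognized by a finite group has finite rigidity.*
3. *Let $L$ be Strictly 2-Local, and draw an edge $\gamma\to\delta$ whenever $\gamma\delta$ occurs in a string of $L$. Then $\rho(L)$ is finite if and only if $\gamma\to\delta$ is an edge whenever $\gamma$ and $\delta$, possibly equal, lie on a common closed walk of positive length.*

**Proof** (1) In a string of $\Gamma_0^*\gamma_1\cdots\gamma_t\Gamma_t^*$, any position other than the $t$ displayed ones can be deleted. The second claim is immediate.

(2) Take positions $x_1<\dots<x_t$ in $w\in L$, where $t$ is the order of the group. For $0\le i\le t$, let $w_i$ be $w$ with $x_1,\dots,x_i$ deleted. Some $w_i$ and $w_j$ with $i<j$ have the same image in the group. By cancellation, deleting only $x_{i+1},\dots,x_j$ preserves the image of $w$. So the positions are not rigid.

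(3) A string of $L$ visits each strongly connected component in at most one block. If the condition holds, any interior position of a block can be deleted, so $\rho(L)\le2|\Gamma|$.

If it fails for $\gamma,\delta$, take a shortest walk of positive length from $\gamma$ to $\delta$. It begins $\gamma\gamma'\gamma''$, where $\gamma\to\gamma''$ is not an edge. Complete it to a closed walk, which a string of $L$ can traverse any number of times. The displayed copies of $\gamma'$ are pairwise nonadjacent, and deleting any of them creates $\gamma\gamma''$. They form a rigid set. ■

Requiring a vowel in every word, or requiring even length, thus gives finite rigidity. Banning hiatus, or banning consonant clusters, gives infinite rigidity.

## 5. Previous Learning Results

Burness and McMullin (2021a, Theorem 18) identify the tiers of total functions by starting from $\Delta$ and discarding symbols that lead to conflicting contributions. Their characteristic sample has examples for every state of the canonical transducer. Burness and McMullin (2021b) reduce the running time of tier induction to quadratic. Learning with a known domain goes back to Oncina and Varó (1996), who work with general subsequential transducers. For multi-tiered languages, as opposed to functions, see Swanson (2025).

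We retain the elimination strategy. It rests on Lemmas 10 and 12 of Burness and McMullin (2021a), whose arguments do not need totality.

**Lemma 8 (Canonical tiers).** *Each $f\in\mathcal F(L)$ has an $x$-tier $T_x^*$ containing all its other $x$-tiers. If $H\supsetneq T_x^*$, there are $a\in H-T_x^*$ and strings $w,w'$ that $x$ may follow, such that*
$$\mathtt{last}_H(f^p(w))=\mathtt{last}_H(f^p(w'))=a\quad\text{and}\quad\mathtt{cont}_f(x,w)\ne\mathtt{cont}_f(x,w').$$

**Proof** Two strings that agree on $\mathtt{last}_{T\cup T'}$ agree on $\mathtt{last}_T$ or on $\mathtt{last}_{T'}$. Hence the $x$-tiers are closed under union, which gives $T_x^*$. A larger set $H$ is not an $x$-tier, so some pair has a common value $a$ of $\mathtt{last}_H$ and different contributions. If $a$ were in $T_x^*\cup\{\lambda\}$, the pair would also agree on $\mathtt{last}_{T_x^*}$, which is impossible. ■

For lower bounds we use a standard argument of de la Higuera (1997).

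**Lemma 9 (Long examples).** *Suppose that two functions with the same inventory, output alphabet and domain agree on all inputs shorter than $N$, and that no answer is correct for both. Then, for any learner, one of them has no characteristic sample whose inputs are all shorter than $N$.*

**Proof** Otherwise the union of two such samples would be a sample of both functions, and the answer on it would be correct for both. ■

Three further ideas come from outside phonology. Bylander (1994) showed by backward search that planning is tractable when each action has one precondition and the number of goals is bounded. Lemma 11 uses this idea, and the tree in its proof corresponds to the *overlap tree* of Edelkamp et al. (2026). The new step there is that rigidity bounds the number of leaves. Lemma 15 implements the enumeration of permutations by rotations due to Langdon (1967). Finally, our classification of fixed regular languages, including the device of replacing graph edges by pumped words, is in the style of Bagan et al. (2013). Their problem and their tractable class are different.

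## 6. Learning on Restricted Domains

The learner must first recover values of $f^p$. A bounded lookahead is enough, because a symbol that writes nothing leaves every tier unchanged.

**Lemma 10 (Support).** *For $f\in\mathcal F(L)$ and $w\in\mathtt{prefixes}(D)$,*
$$f^p(w)=\mathtt{lcp}\{f(wz)\mid wz\in D,\ |z|<2d\}.$$

**Proof** Let $G$ represent $f$, and put $o=f^p(w)$. For $wz\in D$, call the first symbol of $o^{-1}f(wz)$ the *head* of $z$, taking the head to be $\lambda$ if that string is empty. Since $o$ is the longest common prefix, either some head is $\lambda$ or two heads differ. It therefore suffices to show that every head is attained with $|z|<2d$.

Write $z=z_1z_2$, where $z_1$ is the longest prefix on which $G$ writes nothing after $w$. Each symbol of $z_1$ writes $\lambda$ when the output is $o$, so $G$ also writes nothing on any subsequence of $z_1$. By removing loops of the automaton for $L$, we may assume $|z_1|<d$. If $z_2=\lambda$, we are done. Otherwise the first symbol of $z_2$ fixes the head, and the rest of $z_2$ can be replaced by a completion of length less than $d$. ■

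Call $w\in\mathtt{prefixes}(D)$ *supported* by a sample if every $wz\in D$ with $|z|<2d$ occurs as an input. Algorithm 1 uses supported prefixes only, so all of its observations are correct.

```
Function learn(S):
    compute f^p(w) for every supported w, using Lemma 10
    ι ← f^p(λ) if λ is supported, and λ otherwise
    for each x ∈ Σ ∪ {⋉} do
        O ← all pairs (f^p(w), cont_f(x,w)) such that w is supported,
             x may follow w, and (if x ∈ Σ) wx is supported
        T ← Δ
        while there are (o,c), (o',c') ∈ O and a ∈ T with
              last_T(o) = last_T(o') = a and c ≠ c' do
            T ← T − {a}
        T_x ← T
        for each a ∈ T ∪ {λ} do
            g_x(a) ← c for some (o,c) ∈ O with last_T(o) = a,
                      or λ if there is none
    return the grammar (ι, (T_x, g_x))
```
**Algorithm 1:** Tier and table induction

The main question is how long the inputs must be before the necessary conflicts appear. Put
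$$W=d\cdot\min\left\{3\cdot n!,\ \big((m+2)(n+1)\big)^{\rho(L)+2}\right\},$$
where the second term is infinite if $\rho(L)$ is.

**Lemma 11 (Short witnesses).** *Let $f\in\mathcal F(L)$ and $U_1,U_2\subseteq\Delta$, and suppose that $x$ may follow $w$. Then $x$ may follow some $w'$ with $|w'|<W$ such that $\mathtt{last}_{U_i}(f^p(w'))=\mathtt{last}_{U_i}(f^p(w))$ for $i=1,2$.*

**Proof** Let $G$ represent $f$. Fix $z$ with $wz\in D$, where $z$ begins with $x$ if $x\in\Sigma$, and $z=\lambda$ if $x=\ltimes$. Let $w'=\sigma_1\cdots\sigma_N$ be a shortest string that has the two required tier values and satisfies $w'z\in D$. For $0\le t\le N$, let $o_t=G^p(\sigma_1\cdots\sigma_t)$, and let $q_t$ be the state of the automaton for $L$ after this prefix.

*The factorial bound.* The *recency list* of a string lists its distinct symbols by last occurrence, newest first. There are $\sum_{j=0}^n n!/j!<3\cdot n!$ such lists. The list of $o_t$ determines the last symbol on every tier. Together with the next input symbol, it therefore determines the next list. If two times had the same list and the same state, we could delete the input between them, contradicting minimality. Hence $N+1\le3d\cdot n!$.

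*The source tree.* Now suppose that $\rho=\rho(L)$ is finite. For $1\le s\le N$, give position $s$ the tier $V_s=T_{\sigma_s}$. Add two positions $N+1$ and $N+2$, which have tiers $V_{N+1}=U_1$ and $V_{N+2}=U_2$ and write nothing. Let $a_s$ be the value read at position $s$.

The *source* $\mathrm{src}(s)$ is the latest position before $s$ that writes a symbol of $V_s$, or $0$ if there is none. Making each position a child of its source gives a tree with root $0$. The two added positions are leaves. Let $X$ be the set of the other leaves.

Delete any subset of $X$ from the input. By induction from left to right, each surviving position $s$ reads and writes what it did before. Indeed, its source has not been deleted, and the surviving positions between the source and $s$ write nothing on $V_s$. In particular, the values on $U_1$ and $U_2$ are unchanged. By minimality, deleting a nonempty subset of $X$ must take $w'z$ out of $D$. Thus $X$ is rigid in $\pi(w'z)$, and the tree has at most $\rho+2$ leaves.

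*The polynomial bound.* For $0\le t\le N$, define
$$R_t=\{(V_s,a_s)\mid \mathrm{src}(s)\le t<s\}.$$
Every $(V,a)\in R_t$ satisfies $\mathtt{last}_V(o_t)=a$. No position $s$ in this definition is an ancestor of another, since a proper descendant of $s$ has source at least $s>t$. So $|R_t|\le\rho+2$. Also $R_t$ is nonempty, because the path from $0$ to $N+1$ contains such a position. There are at most $(m+2)(n+1)$ possible pairs, and hence at most $((m+2)(n+1))^{\rho+2}$ possible sets $R_t$.

Suppose that $t<t'$, $q_t=q_{t'}$ and $R_t=R_{t'}$. Delete positions $t+1,\dots,t'$. The resulting string, followed by $z$, is in $D$. We show by induction that each $s>t'$ still reads $a_s$.

- If $\mathrm{src}(s)>t'$, the source and all positions between it and $s$ write what they did before.
- Otherwise positions $t'+1,\dots,s-1$ write nothing on $V_s$, so $s$ reads $\mathtt{last}_{V_s}(o_t)$. This equals $a_s$ because $(V_s,a_s)\in R_{t'}=R_t$.

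The two required values are thus preserved, contradicting minimality. The pairs $(q_t,R_t)$ are therefore distinct, which gives the bound. ■

**Definition 12 (Characteristic set).** For each $x$, apply Lemma 8 repeatedly to obtain a chain
$$\Delta=H_0\supset H_1\supset\dots\supset H_j=T_x^*,\qquad H_{i+1}=H_i-\{a_i\},$$
with a pair of strings witnessing the conflict at $a_i$ on $H_i$. By Lemma 11 with $U_1=H_i$ and $U_2=T_x^*$, choose these strings shorter than $W$. For each value of $\mathtt{last}_{T_x^*}(f^p(w))$ attained by a string $w$ that $x$ may follow, also choose one such string shorter than $W$. Finally, choose $\lambda$. The sample $S_f$ contains $(wz,f(wz))$ for every chosen $w$ and every $z$ with $wz\in D$ and $|z|\le2d$.

**Theorem 13.** *For every template $L$, Algorithm 1 runs in polynomial time. On every sample of $f\in\mathcal F(L)$ containing $S_f$, it returns the canonical tiers and a grammar representing $f$. The inputs of $S_f$ have length $O(n!)$, and its size is at most $n!$ times a polynomial in $\|f\|$. If $\rho(L)$ is finite, its size is polynomial in $\|f\|$.*

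**Proof** Every supported string is a prefix of a sample input, and checking support takes at most $(m+1)^{2d}$ lookups. Each while loop has at most $n$ iterations. The running time is therefore polynomial.

Fix $x$. The loop maintains $T\supseteq T_x^*$. Indeed, two observations with the same value $a\in T_x^*$ on $T$ also have value $a$ on $T_x^*$, so they cannot conflict.

Every string chosen for $x$ supplies an observation. Suppose that the loop stopped with $T\ne T_x^*$, and let $i$ be least with $a_i\in T$. Then $T\subseteq H_i$, so the two witnesses for $a_i$ both have value $a_i$ on $T$. Their contributions differ, so the loop could not have stopped. Thus $T=T_x^*$. Every table entry that can be used on $D$ is observed, as is $f^p(\lambda)$. By induction on the input, the returned grammar represents $f$.

At most $(m+1)(3n+1)+1$ strings are chosen, and each gives at most $(m+1)^{2d}$ examples. Each input is shorter than $W+2d$, and each output has length at most $(W+2d+1)\|f\|$. The size bounds follow. ■

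## 7. A Factorial Lower Bound

Lemma 11 works because each input symbol has only one source. A symbol cannot insist both that a computation has reached a given step and that a separate test has been carried out. A template of infinite rigidity supplies the missing conjunction, since it can make the test obligatory. We first design a long computation and then embed it in a grammar.

**Definition 14 (Recency program).** A *recency program* over $K=\{0,1,\dots,r\}$ is a directed graph with a start vertex, a halt vertex and an initial string $z_0\in K^*$. Each edge has a label $(i,j,z)$, with distinct $i,j\in K$ and $z\in K^*$. The edge can be taken if the current string $o$ satisfies $\mathtt{last}_{\{i,j\}}(o)=i$, and taking it appends $jz$ to $o$. A *run* is a walk from start to halt that can be taken beginning with $z_0$.

A test appends $j$ and so falsifies the condition it has just checked. This will prevent a test from being repeated, a possibility about which (1) says nothing.

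**Lemma 15 (Long runs).** *For $r\ge2$ there is a recency program with $O(r^5)$ vertices and edges that has a run, and whose runs all have at least $r!$ edges.*

**Proof** Consider the following process on a list $(a_1,\dots,a_r)$ and a level $p$. Initially $a_i=i$ for all $i$, and $p=r$. A *round* moves $a_p$ to the front, thereby rotating the first $p$ entries. If this puts the symbol $p$ in position $p$, the level becomes $p-1$. Otherwise it becomes $r$. The process stops at level 1.

Let $t_r=0$ and $t_{p-1}=p(t_p+1)$. We claim that, starting from level $r$ with $a_i=i$ for all $i>p$, the process first reaches level $p$ after $t_p$ rounds, with the list unchanged. This is trivial for $p=r$. Assume it for $p\ge2$, and suppose also that $a_p=p$. Each block of $t_p+1$ rounds then rotates the first $p$ entries once. The first $p-1$ blocks end at level $r$. The next restores the list and ends at level $p-1$. This proves the claim, so the process stops after $t_1\ge r!$ rounds.

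We implement a round so that the recency list at its beginning is $0,a_1,\dots,a_r$. Accordingly, $z_0$ is the string $r,r-1,\dots,1,0$. During the round, the program guesses $b_r,\dots,b_1\in\{1,\dots,r\}$ in that order, and we put $b_0=0$. For $\ell=r,\dots,1$, step $\ell$ is an edge with $(i,j)=(b_{\ell-1},b_\ell)$. Its string $z$ is $\lambda$, except at step 1, where $z=b_p0$. The next level is $p-1$ if $b_{p-1}=p$, and $r$ otherwise.

A vertex needs to record only $p$, $\ell$, the current guess, the value $b_p$ once chosen, and whether $b_{p-1}=p$. The first step of a round makes two guesses and each later step makes at most one. This gives $O(r^4)$ vertices and $O(r^5)$ edges.

If $b_\ell=a_\ell$ for all $\ell$, every test succeeds. The round appends $a_r\cdots a_1a_p0$, which produces the required new list.

Conversely, suppose that every test succeeds. Call a symbol *untouched* if it has not yet been appended in this round. Any symbol older than an untouched one is itself untouched. At the test of step 1, the symbol $b_0=0$ is untouched, and hence so is $b_1$. Then $b_1$ was untouched at the earlier test of step 2, and hence so was $b_2$. Continuing in this way, every test compares two untouched symbols. It follows that $b_0,b_1,\dots,b_r$ were in strictly decreasing order of recency when the round began. This forces $b_\ell=a_\ell$ for all $\ell$, so every run follows the process. ■

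**The control graph.** Fix $\gamma\in\Gamma$ and nonempty $u,y,v\in\Gamma^*$. We turn the program into a graph whose edges are labelled by classes.

- Add a path spelling $u$ from a new *entry* vertex to the start. Its first edge is the *initial edge*.
- Replace each program edge $(i,j,z)$ by a path spelling $y$. The first edge $e$ of this path *carries the test* $(i,j)$ and has $z_e=z$.
- Add a path spelling $v$ from the halt to a new *exit* vertex. Make four parallel copies of its last edge, with *tags* $\theta_e=\alpha,\ \beta,\ \alpha\beta,\ \beta\alpha$.

All unspecified strings $z_e$ and $\theta_e$ are empty.

**The grammar.** The output alphabet is the disjoint union
$$\Delta=K\cup A\cup B\cup\{\bullet,\dagger,\alpha,\beta\}.$$
Assign to the vertices $q$ distinct sets $A_q\subseteq A$ of equal size. Assign to the tests $(i,j)$ distinct nonempty sets $B_{ij}\subseteq B$ of equal size. This is possible with $|A|,|B|=O(\log r)$. Within either family, inclusion implies equality. Let $B_e=B_{ij}$ if $e$ carries $(i,j)$, and $B_e=\emptyset$ if it carries no test. A set is written to the output in some fixed order.

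The input symbols are the edges, each in the class that labels it, and test symbols $\tau_{ij}$ in class $\gamma$. Put $\iota=\lambda$. A symbol *succeeds* if it reads the value shown below. On any other value it writes $\dagger$.

| Input symbol | Tier | Succeeds on | Then writes |
|---|---|---|---|
| initial edge, leading to $q'$ | $\Delta$ | $\lambda$ | $z_0\bullet A_{q'}$ |
| other edge $e$, from $q$ to $q'$ | $\{\bullet,\dagger\}\cup(A-A_q)\cup(B-B_e)$ | $\bullet$ | $z_e\bullet A_{q'}\,\theta_e$ |
| $\tau_{ij}$ | $\{i,j\}$ | $i$ | $j\,B_{ij}$ |

Each class also has two *noise* symbols, which have empty tiers and never succeed. One writes $\dagger$ and the other writes $0\dagger$.

This defines $G^p$; the entry for $\ltimes$ will be chosen later. Let
$$F=\{\bullet,\dagger\}\cup(A-A_{\mathrm{exit}})\cup B,$$
and call $w\in\Sigma^*$ *accepting* if $\mathtt{last}_F(G^p(w))=\bullet$.

**Lemma 16 (Simulation).** *Every accepting string is obtained from a walk from entry to exit by inserting, immediately before some of the edges that carry a test, one copy of the corresponding test symbol. Call the string* complete *if no test is omitted. Complete accepting strings have length at least $r!$, and there are four of them that differ only in the tag of the last edge.*

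**Proof** Only successful edges write $\bullet$, and $\dagger$ lies on $F$ and on every edge's tier. Once $\dagger$ is written, no edge succeeds again and the string cannot be accepting. So every symbol of an accepting string succeeds. The first symbol must be the initial edge, which cannot succeed later.

Consider a later edge $e$ leaving $q$, and suppose that the previous edge entered $q'$. No symbol of $A-A_q$ or $B-B_e$ has been written since the last $\bullet$. Hence $A_{q'}\subseteq A_q$, and $q'=q$. Likewise, any $\tau_{ij}$ between the two edges has $B_{ij}\subseteq B_e$, so it is the test carried by $e$. It occurs at most once there, since a second copy would read $j$. The same argument applied to $F$ shows that the last edge enters the exit and that no test follows it.

In a complete accepting string, the symbols of $K$ are written exactly as in the program, and all tests succeed. The string therefore describes a run, and it has length at least $r!$. Conversely, a run gives a complete accepting string for each choice of tag. ■

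**Theorem 17.** *Let $L$ be a template with $\rho(L)=\infty$. For all sufficiently large $n$, there are distinct $f_\alpha,f_\beta\in\mathcal F(L)$, with a common inventory and a common output alphabet of size $n$, such that:*

1. *both have grammars of size $O(n^5\log n)$;*
2. *they agree on all inputs in $D$ shorter than $(n-O(\log n))!$;*
3. *they have no $\ltimes$-tier in common.*

*Both are restrictions to $D$ of total strongly target-specified OMTSL$_2$ functions.*

**Proof** Apply the construction to the strings given by Lemma 6. It uses $r+O(\log r)$ output symbols, so we may take $r=n-O(\log n)$ and pad $\Delta$ with unused symbols. Let $G_\alpha$ have $\ltimes$-tier $F\cup\{\alpha\}$, and let $G_\beta$ have $\ltimes$-tier $F\cup\{\beta\}$. In both, $\ltimes$ writes $\dagger$ on reading $\bullet$, and writes $\lambda$ otherwise. Let $f_\alpha,f_\beta$ be the functions they compute on $D$. There are $O(r^5)$ input symbols. The initial edge has a table of size $O(n)$, and every other table has size $O(\log r)$. This gives the stated grammar size.

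We check that the grammars represent these functions. Let $w\in\mathtt{prefixes}(D)$. By the extension condition, some input symbol may follow $w$. Then so may both noise symbols of its class. They write strings with different first symbols, so the prefix function at $w$ is exactly $G^p(w)$. Hence $f_\alpha,f_\beta\in\mathcal F(L)$. The same argument on $\Sigma^*$ proves the final claim.

On a string that is not accepting, $\ltimes$ writes $\lambda$ in both grammars. By Lemma 16, the class sequence of an accepting string has the form on the left of (1), with $\varepsilon_i$ recording whether the $i$th test is present. An accepting string therefore lies in $D$ exactly when it is complete. So the functions agree on all inputs in $D$ shorter than $r!$.

Let $w_\theta$ be the four complete strings from Lemma 16. Their outputs before $\ltimes$ are $o\theta$ for a common string $o$. Under $f_\alpha$, the contribution of $\ltimes$ is $\dagger$ after $w_\beta$ and $\lambda$ after $w_{\alpha\beta}$. A tier without $\alpha$ cannot distinguish $o\beta$ from $o\alpha\beta$, so every $\ltimes$-tier of $f_\alpha$ contains $\alpha$.

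Under $f_\beta$, the contribution is $\dagger$ after $w_\alpha$ and $\lambda$ after $w_{\beta\alpha}$. A tier containing $\alpha$ cannot distinguish $o\alpha$ from $o\beta\alpha$, so no $\ltimes$-tier of $f_\beta$ contains $\alpha$. This proves item 3, and in particular $f_\alpha\neq f_\beta$. ■

**Corollary 18 (Dichotomy).** *For a fixed template $L$, with data measured against grammar size, the following are equivalent, and it is decidable whether they hold.*

1. *$\rho(L)$ is finite.*
2. *The functions of $\mathcal F(L)$ and their canonical tiers can be identified in polynomial time and data.*
3. *Some learner, with no time bound, identifies the functions of $\mathcal F(L)$ from polynomial data.*
4. *Some learner, with no time bound, identifies tiers for $\mathcal F(L)$ from polynomial data.*

*If they fail, then for either task the worst-case input length needed in a characteristic sample lies between $(n-O(\log n))!$ and $O(n!)$.*

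**Proof** Combine Lemmas 6 and 9 with Theorems 13 and 17. ■

The failure of polynomial data for identifying functions does not depend on long table entries. We may treat each nonempty string in the tables as a single new output symbol, placed on a tier whenever the string contains a symbol of that tier. Every input symbol then writes exactly one symbol. The grammars remain polynomial in $r$, and the functions still agree on inputs shorter than $r!$.

## 8. Three Minimal Relaxations

Since $\rho(\Gamma^*)=0$, Theorem 13 covers total functions with window 2 and one tier per symbol. We now show that a small relaxation of any one of these three conditions brings back the lower bound. In items 1 and 2 below, grammars have tables indexed by pairs of tier values and by tier suffixes of length at most 2, respectively. Item 3 goes beyond Theorem 17 in that the restricted class contains only one segment.

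**Theorem 19.** *For all sufficiently large $n$, each class below contains two distinct functions with $n$ output symbols that agree on all inputs in their domain shorter than $(n-O(\log n))!$. They have grammars of size polynomial in $n$ that differ in just one table entry.*

1. *Total functions in which the contribution of each $x$ is determined by the last symbols on two nested tiers, $\Delta\supseteq T_x$.*
2. *Total strongly target-specified OMTSL$_3$ functions, in which it is determined by the last two symbols on one tier $T_x$.*
3. *Functions satisfying Definition 3 on the domain $\Sigma^*-\Sigma^*ss\Sigma^*$, for a single symbol $s$.*

*Hence none of these classes can be identified from data polynomial in grammar size, even if the tiers are given.*

**Proof** Use the construction of Section 7 with five classes, taking $u=\gamma_1$, $\gamma=\gamma_2$, $y=\gamma_3\gamma_4$ and $v=\gamma_5$. Lemma 16 does not depend on a template. In each case we modify the grammar and specify a tier and a value for $\ltimes$. In one function, $\ltimes$ writes $\dagger$ on that value and $\lambda$ otherwise. In the other, it always writes $\lambda$.

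The noise symbols may follow every prefix in the domain, so the running output is again the prefix function. It remains to show that the specified value is attained, and only by inputs of length at least $r!$.

*Items 1 and 2.* Let each successful test end by writing a new symbol $\#$. For an edge $e$ carrying a test, strengthen the condition for success. In item 1, require in addition that the last output symbol be $\#$. In item 2, require that the last two symbols on $T_e\cup\{\#\}$ be $\bullet\#$. Give $\ltimes$ the tier $F$ and the value $\bullet$.

Each new condition implies the old one, and it also requires a test since the previous edge. Both conditions hold along a complete accepting string. The specified value is therefore attained exactly by the complete accepting strings, and Lemma 16 applies.

*Item 3.* We use the ban to drive a clock that enforces the order of the five classes. Call the existing input symbols *basic*. Add output symbols
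$$M=\{\#_1,\dots,\#_5\},\qquad C=\{[p,i]\mid1\le p\le6,\ 0\le i\le2\},$$
and leave the existing tiers unchanged. A successful initial edge additionally writes $[1,0]$. Every basic symbol of class $\gamma_p$ then ends its output with $\#_p$.

Add input symbols $s$ and $h$, and *ticks* $t_{pp'}$ for $pp'\in\{12,23,34,42,45,56\}$. They succeed as shown below and write $\dagger$ on every other value.

| Input symbol | Tier | Successful entries |
|---|---|---|
| $t_{pp'}$ | $C\cup\{\dagger\}\cup(M-\{\#_p\})$ | $[p,0]\mapsto[p',2]$ |
| $s$ | $C\cup\{\dagger\}\cup M$ | $[p,2]\mapsto[p,1]$ and $[p,1]\mapsto[p,0]$, for all $p$ |
| $h$ | $M\cup\{[p,0]\mid1\le p\le6\}$ | $\#_p\mapsto\lambda$, for all $p$ |

Give $\ltimes$ the tier $C\cup\{\dagger\}\cup M$ and the value $[6,0]$. To attain this value, take a complete accepting string and insert the appropriate block $t_{pp'}\,s\,h\,s$ after every symbol. The result avoids $ss$, and all its symbols succeed.

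Conversely, suppose that $w$ avoids $ss$ and attains the value. No symbol of $C$ can be written after a $\dagger$, so every symbol of $w$ succeeds. After the initial $[1,0]$, the symbols of $C$ are therefore written in triples $[p',2],[p',1],[p',0]$, by a tick and two copies of $s$. No basic symbol occurs inside a triple, since the next $s$ would read a member of $M$.

The two copies of $s$ cannot be adjacent, and a tick between them would fail. So an $h$ occurs between them. Its success shows that some member of $M$ has been written since the preceding $[p,0]$. The success of the tick shows that every such member is $\#_p$. Finally, no basic symbol follows $[6,0]$. The basic symbols of $w$ thus form a string $w^-$ whose class sequence lies in
$$\gamma_1^+(\gamma_2^+\gamma_3^+\gamma_4^+)^+\gamma_5^+.$$

The new output symbols lie on no old tier, so every symbol of $w^-$ succeeds in the original grammar. Its last symbol is an edge into the exit, so $w^-$ is accepting. The edges carrying tests are those of class $\gamma_3$, and no two are consecutive in a walk. The class sequence shows that each is preceded by a test symbol. Hence $w^-$ is complete, and $|w|\ge r!$.

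The last claim of the theorem follows from Lemma 9. ■

## 9. Discussion and Conclusion

For strongly target-specified functions with window 2, the rigidity of the input template decides whether a small grammar guarantees a small characteristic sample. The worst-case requirement is either polynomial or nearly factorial. The dividing line cuts across the familiar subregular hierarchy: counting modulo a fixed number is harmless, while one banned bigram is not. Processes that each consult a single tier can still feed one another through the output, and a restriction on inputs can organize this feeding into a very long computation.

Item 1 of Theorem 19 has the shape that Burness and McMullin (2021a) identify in Samala, where a sibilant consults both the sibilant tier and the adjacent segment. It lies within the target-specified class of Burness and McMullin (2020). Any guarantee for that class that is polynomial in grammar size must therefore impose a further restriction.

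These are worst-case results about exact identification. The hard functions are artificial and use $O(n^5)$ input symbols, so they do not show that any attested pattern is hard to learn. They suggest looking for limits on feeding that attested systems obey and that restore short witnesses on syllabified inputs. Two technical questions also remain. We have not shown that the exponent $\rho(L)+2$ in Lemma 11 is optimal, and our learner needs to know the template.
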